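\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Proof that Partially Symmetric Functions\\ are Isomorphism-Testable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais, Weinstein, and Yoshida proved that if a Boolean function is symmetric in all but $k$ of its variables, then isomorphism to it can be tested with $O(k\log k/\eps^2)$ queries. We give a short, self-contained proof of this theorem, with the better bound $O(\frac k\eps\log\frac{2k}\eps)$.

Our tester commits to a single relabeling of the known function and compares it with the input at uniformly random points. As a result, the analysis needs no information about the structure of functions that are far from partially symmetric. The relabeling is found by operations that preserve Hamming weight exactly, so no weight distribution has to be approximated. The only outside facts we use are Parseval's identity and the Chernoff--Hoeffding bounds.
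\end{abstract}

\section{Introduction}

A property tester inspects a few values of a function and decides whether the function has a given property or is far from having it. We write bits as $\pm1$ and let $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for a uniform $x\in\bits^n$. Two functions are \emph{isomorphic} if a permutation of the variables turns one into the other.

\begin{definition}
Fix $f:\bits^n\to\bits$. An \emph{$\eps$-tester for $f$-isomorphism} is a randomized algorithm that knows $f$ and has query access to $g:\bits^n\to\bits$. With probability at least $2/3$, it must
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] accept if $g$ is isomorphic to $f$;
\item[(ii)] reject if $\dist(g,h)\ge\eps$ for every $h$ isomorphic to $f$.
\end{enumerate}
\end{definition}

The basic question is which functions $f$ have testers whose query complexity does not grow with $n$.

\paragraph{Previous work.}
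Fischer et al.~\cite{FKRSS} showed that $k$-juntas, the functions of at most $k$ variables, have such testers. Chakraborty, Garc\'ia-Soriano, and Matsliah~\cite{CGM} reduced the cost to $O(k\log k)$ queries for constant $\eps$. Blais, Weinstein, and Yoshida~\cite{BWY} extended this bound to partially symmetric functions. Independently, Chakraborty, Fischer, Garc\'ia-Soriano, and Matsliah~\cite{CFGM} obtained a bound free of $n$ for the same class, which they call junto-symmetric, by building on testers for juntas.

The proof in~\cite{BWY} starts by testing whether $g$ is partially symmetric. That step rests on an approximate sub-additivity inequality for \emph{symmetric influence}, proved by comparing hypergeometric distributions, and on the bounds of Dinur--Safra and Friedgut for intersecting families. A further analysis shows that queries which are constant on the parts of a random partition, outside a workspace, have nearly the right distribution.

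The work closest to ours in method concerns juntas. Chen et al.~\cite{CLSSX} represent a relevant variable by a block of coordinates on which a restriction of the input is close to a literal. Bshouty~\cite{Bsh} tests subclasses of juntas by finding such blocks, reading their hidden variables at $O(1/\eps)$ random points, and comparing the input with a junta at those points. Bshouty and Haddad~\cite{BH} simplify the reading step by self-correction. The \emph{coordinate oracles} of De, Mossel, and Neeman~\cite{DMN} play a similar role.

\paragraph{Partially symmetric functions.}
The \emph{weight} $|x|$ of $x\in\bits^n$ is its number of $+1$ entries. For a set or tuple $A$ of coordinates, $x_A$ denotes the restriction of $x$ to $A$.

\begin{definition}
A function $f:\bits^n\to\bits$ is \emph{$(n-k)$-symmetric} if it is invariant under all permutations of some set of $n-k$ variables.
\end{definition}

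The value of such a function is determined by the other $k$ variables and the weight. Hence there is a function $F:\bits^k\times\{0,\dots,n\}\to\bits$, known to the tester, such that the functions isomorphic to $f$ are exactly
\[
f_a(x)=F(x_a,|x|),\qquad a=(a_1,\dots,a_k)\text{ a tuple of distinct coordinates.}
\]
A fully symmetric function is also $(n-1)$-symmetric, so we may assume $k\ge1$.

\paragraph{Our results.}
We prove the main theorem of~\cite{BWY} in the following form.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $0<\eps\le1$. If $f:\bits^n\to\bits$ is $(n-k)$-symmetric, then $f$-isomorphism has an $\eps$-tester making $O(\frac k\eps\log\frac{2k}\eps)$ queries.
\end{theorem}

Since $\log(1/\eps)\le1/\eps$, this implies the bound $O(k\log k/\eps^2)$ of~\cite{BWY}.

The tester learns a hypothesis $f_a$ and then checks it, following the general scheme of~\cite{GGR} in the implicit form of~\cite{DLMORSW,Bsh}. It never finds the coordinates $a_j$ themselves. It holds a \emph{pointer} to each, through which it can try to read the bit $x_{a_j}$ of any $x$. Section~\ref{sec:read} shows that, whatever $g$ is, a read may abort but is very unlikely to return the wrong bit. This fact alone gives soundness, so the learning stage has to be analyzed only when $g$ is isomorphic to $f$.

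What separates that stage from the junta case is that $g$ may depend arbitrarily on the weight. Our contribution is two devices that remove this obstacle. To find pointers, we search over transpositions and keep a pointer to \emph{both} ends of the transposition found (Section~\ref{sec:find}). To draw a labeled example with one query, we rearrange a uniform input inside each pointer's own block (Section~\ref{sec:sample}). Both work for all $n$ and $k$. Section~\ref{sec:iso} completes the proof.

Throughout the paper we use the parameters
\[
\delta=\eps/100,\qquad M=\lceil k/\delta\rceil^3,\qquad L=\lceil(\ln M)/\delta\rceil,\qquad q=2kL .
\]

\section{Pointers and reading hidden variables}\label{sec:read}

Every $\phi:\bits^B\to\bits$ has an expansion $\phi(z)=\sum_{S\subseteq B}\hat\phi(S)\prod_{i\in S}z_i$, where $\hat\phi(S)=\E_z[\phi(z)\prod_{i\in S}z_i]$. Parseval's identity says that $\sum_S\hat\phi(S)^2=1$.

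\begin{definition}[Pointers]
A \emph{pointer} consists of a nonempty \emph{block} $B\subseteq[n]$ and a function $\phi:\bits^B\to\bits$ that the tester can evaluate with at most one query to $g$. Its \emph{target} is the least $t\in B$ that maximizes $|\hat\phi(\{t\})|$. The pointer is \emph{exact} if $\phi$ is $z\mapsto z_t$ or $z\mapsto -z_t$.
\end{definition}

Every pointer has a target, although the tester need not know it. Pointers with disjoint blocks have distinct targets. The next lemma uses a four-query variant of H\aa stad's long code test~\cite{Has}; see~\cite{DMN} for a related use of that test to extract coordinates.

\begin{lemma}\label{lem:read}
There is an algorithm \textsc{Read} that, given a pointer and $x\in\bits^n$, makes $O(\log M)$ queries and behaves as follows except with probability $1/M$. It returns $x_t$, where $t$ is the target, or it aborts; and if the pointer is exact, it does not abort.
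\end{lemma}

\begin{proof}
Draw $u,v,w\in\bits^B$ and $b\in\bits$ uniformly, and draw $e\in\bits^B$ with entries of mean $1/2$, all independently. Multiplying vectors entrywise and expanding the last factor, we get
\[
\Lambda:=\E\big[\,b\,\phi(u)\,\phi(v)\,\phi(w)\,\phi(b\,uvw\,e\,x_B)\big]
=\sum_{|S|\text{ odd}}2^{-|S|}\hat\phi(S)^4\prod_{i\in S}x_i .
\]
For an exact pointer, $x_t\Lambda=1/2$. For any pointer, each odd set $S\ne\{t\}$ has $2^{-|S|}\hat\phi(S)^2\le1/4$. This is clear if $|S|\ge3$, and if $|S|=1$ then $\hat\phi(S)^2\le1/2$ by Parseval and the choice of $t$. The set $\{t\}$ contributes a nonnegative amount to $x_t\Lambda$, so
\[
x_t\Lambda\ge-\tfrac14\sum_S\hat\phi(S)^2=-\tfrac14 .
\]
By Hoeffding's inequality, the mean of $O(\log M)$ samples estimates $\Lambda$ with error less than $1/8$, except with probability $1/M$. Return the sign of the estimate if its absolute value is at least $3/8$, and abort otherwise.
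\end{proof}

\section{Finding pointers}\label{sec:find}

When $g$ is isomorphic to $f$, we fix a tuple $c$ with $g=f_c$ and call $c_1,\dots,c_k$ the \emph{special} coordinates. We then call a pointer \emph{clean} if it is exact and no coordinate of its block, except possibly the target, is special.

The following search adapts the binary search over random blocks of Blais~\cite{Bla}.

\begin{lemma}\label{lem:split}
There is an algorithm \textsc{Split} that, given $x,y$ with $|x|=|y|$ and $g(x)\ne g(y)$, makes $O(\log M)$ queries and returns two pointers with disjoint blocks $U,V\subseteq\{i:x_i\ne y_i\}$. If $g=f_c$, then $U\cup V$ contains a special coordinate, and both pointers are clean except with probability $k^2/M$.
\end{lemma}

\begin{proof}
As $|x|=|y|$, the coordinates where $x$ and $y$ differ can be matched into pairs $(u,v)$ with $x_u=1$ and $x_v=-1$. Put each pair into one of $M$ buckets, uniformly and independently. Let $x^s$ be $x$ with the two entries exchanged in every pair of the first $s$ buckets. Then $x^0=x$ and $x^M=y$, so binary search finds an $s$ with $g(x^{s-1})\ne g(x^s)$.

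Let $U$ and $V$ be the sets of first and second members of the pairs in bucket $s$. For $z\in\bits^U$, let $\phi_U(z)$ be the value of $g$ on $x^s$ after each pair $(u,v)$ of this bucket is overwritten by $(z_u,-z_u)$. Define $\phi_V$ on $\bits^V$ in the same way, using $(-z_v,z_v)$. Return $(U,\phi_U)$ and $(V,\phi_V)$. Each of these functions takes both values $g(x^{s-1})$ and $g(x^s)$, so neither is constant.

Suppose $g=f_c$. All the inputs just described have weight $|x|$, so only pairs containing a special coordinate can affect $\phi_U$ and $\phi_V$. Bucket $s$ therefore holds such a pair. There are at most $k$ such pairs, and except with probability $k^2/M$ no two of them share a bucket. In that case $\phi_U$ and $\phi_V$ are nonconstant functions of a single variable, taken from the one such pair in bucket $s$. Both pointers are then clean.
\end{proof}

We obtain inputs for \textsc{Split} from the test for asymmetry used in~\cite{BWY}. For $J\subseteq[n]$, a \emph{$J$-trial} is a random pair $(x,y)$ in which $x$ is uniform and $y$ is uniform subject to $y_J=x_J$ and $|y|=|x|$. It \emph{succeeds} if $g(x)\ne g(y)$. Let $p(J)$ be its probability of success. (This is the symmetric influence of $[n]\setminus J$; we need only its definition.)

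\begin{algorithm}[tbh]
\caption{\textsc{Find-Pointers}$(g,k,\eps)$}
\begin{algorithmic}[1]
\STATE Start with no pointers and $J:=\emptyset$.
\FOR{$k$ rounds}
\STATE Run $L$ independent $J$-trials. If none succeeds, leave the loop.
\STATE Apply \textsc{Split} to a successful trial, keep both pointers, and add their blocks to $J$.
\ENDFOR
\STATE Choose any $R\subseteq[n]\setminus J$ of size $\min(k,n-|J|)$.
\STATE Add the pointer $(\{i\},\,z\mapsto z_i)$ for each $i\in R$, and return all the pointers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:find}
\textsc{Find-Pointers} makes $O(kL)$ queries and returns at most $3k$ pointers with disjoint blocks. If $g=f_c$, then except with probability $2k^3/M$ they are all clean and some $k$-tuple $a$ of distinct targets satisfies $\dist(g,f_a)\le2\delta$.
\end{lemma}

\begin{proof}
The two inputs of a $J$-trial agree on $J$, so new blocks avoid old ones. The first assertion now follows from Lemma~\ref{lem:split}.

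Suppose $g=f_c$. All the pointers are clean except with probability $k^3/M$. If \textsc{Split} is called $k$ times, then $J$ contains every special coordinate and $p(J)=0$. The probability of leaving the loop early with $p(J)>\delta$ is at most $k(1-\delta)^L\le k/M$. We may thus assume that the pointers are clean and that the final $J$ has $p(J)\le\delta$.

Take a permutation $\tau$ of $[n]$ that fixes $J$ pointwise and sends the special coordinates outside $J$ into $R$. The special coordinates inside $J$ are targets, so $a=(\tau(c_1),\dots,\tau(c_k))$ consists of distinct targets. We have $f_a(x)=g(x')$, where $x'_i=x_{\tau(i)}$. If $(x,y)$ is a $J$-trial, then so is $(x',y)$. Therefore
\[
\dist(g,f_a)\le\Pr[g(x)\ne g(y)]+\Pr[g(x')\ne g(y)]=2p(J)\le2\delta.\qedhere
\]
\end{proof}

\section{Sampling with one query}\label{sec:sample}

To choose a good tuple of targets we need $q$ labeled examples, and reading every pointer on every example would cost too much. For juntas, one sets a hidden variable by making its whole block constant~\cite{CGM}. Here that would change the weight. We make only a small part of the block constant, and we take the required bits from the rest of the same block.

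\begin{lemma}\label{lem:sample}
There is an algorithm \textsc{Sample} that, given $r$ pointers with disjoint blocks, makes $q+O(r\log M)$ queries and returns $q$ triples in $\bits^r\times\{0,\dots,n\}\times\bits$. Suppose that $g=f_c$ and that the pointers are clean, with targets $t=(t_1,\dots,t_r)$. Then the output can be coupled with independent uniform $y^1,\dots,y^q\in\bits^n$ so that, except with probability $rq/M$, it equals
\[
\big(y^i_t,\ |y^i|,\ g(y^i)\big),\qquad i=1,\dots,q .
\]
\end{lemma}

\begin{proof}
Let the pointers be $(B_j,\phi_j)$. For an exact pointer, flipping a subset of the block changes $\phi_j$ if and only if the subset contains $t_j$. Use this test to halve $B_j$ up to $\lceil\log_2M\rceil$ times. This gives a set $C_j\subseteq B_j$ of size at most $\lceil|B_j|/M\rceil$, which contains $t_j$ if the pointer is exact. Also fix any coordinate $d_j\in B_j$.

To produce one triple, draw a fresh uniform $x\in\bits^n$ and set $z_j=x_{d_j}$ for each $j$. Inside each $B_j$, rearrange the entries of $x$ so that all entries in $C_j$ equal $z_j$, if this is possible. Call the result $x'$ and output $(z,|x|,g(x'))$.

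Call a value \emph{rare} if it occurs fewer than $|B_j|/M$ times in $x_{B_j}$. The rearrangement of $B_j$ is impossible only if $x_{d_j}$ is rare. At most one of the two values is rare, so fewer than $|B_j|/M$ coordinates of $B_j$ hold a rare value. By symmetry, $d_j$ is among them with probability at most $1/M$. Thus all $rq$ rearrangements are possible except with probability $rq/M$.

For the coupling, let $y$ be $x$ with the entries at $d_j$ and $t_j$ exchanged for every $j$. Then $y$ is uniform, $y_t=z$, and $|y|=|x|=|x'|$. When the rearrangements are possible, $x'$ and $y$ agree at the targets and outside the blocks. Since the pointers are clean, this covers every special coordinate, and so $g(x')=g(y)$.
\end{proof}

\section{Testing isomorphism}\label{sec:iso}

Given $r$ pointers, a \emph{candidate} is a $k$-tuple $\sigma$ of distinct elements of $[r]$. It \emph{errs} on a triple $(z,w,b)$ if $F(z_\sigma,w)\ne b$.

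\begin{algorithm}[tbh]
\caption{\textsc{Isomorphism-Test}$(f,k,g,\eps)$}
\begin{algorithmic}[1]
\STATE Obtain pointers $P_1,\dots,P_r$ from \textsc{Find-Pointers}. Reject if $r<k$.
\STATE Obtain $q$ triples from \textsc{Sample}, and choose a candidate $\sigma$ that errs on the fewest.\label{step:choose}
\FOR{$\lceil2/\eps\rceil$ rounds}
\STATE Draw a fresh uniform $x\in\bits^n$, and let $z_j:=\textsc{Read}(P_{\sigma_j},x)$ for $j=1,\dots,k$.
\STATE Reject if some read aborts or $F(z,|x|)\ne g(x)$.
\ENDFOR
\STATE Accept.
\end{algorithmic}
\end{algorithm}

We use the Chernoff bounds in the following form. If $X$ is binomial, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$ when $\E X\le\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$ when $\E X\ge\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:read}, \ref{lem:find}, and~\ref{lem:sample}, the tester makes $O(kL)=O(\frac k\eps\log\frac{2k}\eps)$ queries on every $g$. The blocks are always disjoint, so the targets $t_1,\dots,t_r$ are distinct. Each candidate $\sigma$ therefore defines a function
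\[
h_\sigma(x)=F\big((x_{t_{\sigma_1}},\dots,x_{t_{\sigma_k}}),|x|\big)
\]
that is isomorphic to $f$. There are at most $3k/\eps$ reads, and all of them behave as in Lemma~\ref{lem:read} except with probability $3k/(\eps M)<0.01$. When they do, a round without an abort compares $h_\sigma(x)$ with $g(x)$.

Suppose first that $g$ has distance at least $\eps$ from every function isomorphic to $f$. Whichever $\sigma$ is chosen, $\dist(g,h_\sigma)\ge\eps$. So the tester accepts with probability at most $(1-\eps)^{2/\eps}+0.01<1/3$.

Suppose now that $g=f_c$ and that the pointers satisfy the conclusion of Lemma~\ref{lem:find}. Then $r\ge k$, and some candidate $\sigma^*$ has $\dist(g,h_{\sigma^*})\le2\delta$. On the triples $(y^i_t,|y^i|,g(y^i))$ of Lemma~\ref{lem:sample}, the number of errors of a fixed candidate $\sigma$ is binomial with mean $q\cdot\dist(g,h_\sigma)$. There are at most $(3k)^k\le M^k$ candidates, and $\delta q\ge2k\ln M$. Hence, except with probability
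\[
e^{-2\delta q/3}+M^ke^{-\delta q}\le2/M,
\]
the candidate $\sigma^*$ makes fewer than $4\delta q$ errors, while every $\sigma$ with $\dist(g,h_\sigma)>8\delta$ makes more than $4\delta q$.

We add the failure probabilities of Lemmas~\ref{lem:find} and~\ref{lem:sample}, writing $N=\lceil k/\delta\rceil\ge100k$ and using $q\le8N\ln N$. Except with probability
\[
\frac{2k^3+2+3kq}{M}\le\frac4{10^6}+\frac{0.24\ln N}{N}<0.02,
\]
the pointers are exact and Step~\ref{step:choose} chooses a $\sigma$ with $\dist(g,h_\sigma)\le8\delta$. In that case the tester rejects only if a read misbehaves or one of at most $3/\eps$ uniform points has $g(x)\ne h_\sigma(x)$. In total it rejects with probability at most $0.02+0.01+24\delta/\eps=0.27<1/3$.
\end{proof}

\section{Discussion}

The main difficulty in~\cite{BWY} is to show that a function far from partially symmetric stays far when its variables are grouped into random parts. Here that statement is not needed. Any $k$ pointers with disjoint blocks name a true relabeling of $f$, and the final comparison takes place at uniform points. This removes the intersecting families, together with the monotonicity and sub-additivity of symmetric influence. Lemmas~\ref{lem:split} and~\ref{lem:sample} then remove the workspace, the hypergeometric estimates, and the separate treatment of large $k$.

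Our argument bypasses the partial symmetry tester and the core sampler of~\cite{BWY}. Those results have their own uses, and we do not reprove them. Nor does the argument address the conjecture of~\cite{BWY} that only functions close to partially symmetric ones are isomorphism-testable with a constant number of queries.

\end{document}
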